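# The Limits of Polynomial-Time Surrogate Minimization in Independent Vector Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of auxiliary function based independent vector analysis (AuxIVA) decreases a non-convex surrogate defined by one positive definite matrix per source. We study how close to its global minimum a polynomial-time update can get in the worst case. Suppose the matrices, real or complex, have their eigenvalues in $[1,\kappa]$. For every fixed $\kappa$, we give a deterministic polynomial-time update with error at most $1-1/(10\sqrt\kappa)$ nats per source. We prove that any constant error below $1-2/\sqrt\kappa$ is NP-hard to guarantee, and that some positive error is NP-hard to guarantee for every $\kappa>1$. Without a bound on $\kappa$, the threshold for estimating the minimum value is exactly one nat per source, unless P = NP. For real data, a randomized algorithm also returns a demixing matrix with this accuracy. In contrast, with three or more sources, the usual updates can stall at any error below $\frac12\log\kappa$. Finally, a convex program recovers the global minimizer near any jointly diagonalizable input whose optimal assignment of sources is unique.

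## I. Introduction

Independent vector analysis (IVA) separates several parallel mixtures at once by exploiting the dependence of each source across them [1], [2]. A standard way to fit it is AuxIVA [3], a majorization-minimization method that repeatedly decreases a surrogate of the negative log-likelihood. The same function arises in maximum likelihood separation of Gaussian sources [4], [5]. There, its stationarity conditions are called the "sequentially drilled" joint congruence (SeDJoCo) equations.

With two sources, a generalized eigendecomposition minimizes the surrogate. With more, one optimizes a few variables at a time. Iterative projection (IP) [3] and IP2 [6] update one and two filters, respectively. Iterative source steering (ISS) [7] updates a column of the mixing matrix. Scheibler's iterative projection with adjustment (IPA) [8] optimizes both kinds of variables jointly, and the experiments in [8] link its faster convergence to its larger decrease of the surrogate. None of these updates bounds the distance to the global minimum, whose computation is described as a long-standing open problem in [9]. Procedures that detect and correct suboptimal solutions are proposed in [10].

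In this work, we ask how far the strategy of [8] can be taken: how much of the possible decrease can *any* efficient update secure?

**Problem 1 (Surrogate minimization).** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Given positive definite $V_1,\dots,V_M\in\mathbb F^{M\times M}$, minimize over $W=[w_1\cdots w_M]\in\mathbb F^{M\times M}$ the function
$$\ell(W)=\sum_k w_k^HV_kw_k-\log|\det W|^2 .$$

Let $\ell^\star$ be the minimum. We call the input *$\kappa$-conditioned* if $I\preceq V_k\preceq\kappa I$ for all $k$. Let $\tau(\kappa)$ be the infimum of all $\tau$ for which some deterministic polynomial-time algorithm achieves $\ell(W)\le\ell^\star+\tau M$ on every $\kappa$-conditioned input. Our main result is that, over either field and for every rational $\kappa>1$,
$$\max\Big\{1-\frac2{\sqrt\kappa},\ \log\kappa-\frac{64(\kappa-1)}{9\pi^2}\Big\}\ \le\ \tau(\kappa)\ \le\ \min\Big\{1-\frac1{10\sqrt\kappa},\ \log\kappa\Big\},\tag{1}$$
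where the lower bound assumes $\mathrm P\ne\mathrm{NP}$. Under that assumption, $\tau(\kappa)=1-\Theta(\kappa^{-1/2})$ as $\kappa\to\infty$, and $\tau(\kappa)=\Theta(\kappa-1)$ as $\kappa\to1$.

The closest earlier work concerns determinant maximization with columns chosen from finite lists. Nikolov [11], and Nikolov and Singh [12], approximate the optimal squared determinant within a factor $\mathrm e^M$. The second paper uses Gurvits' capacity inequality [13]. For one list per column, solutions within $\mathrm e^{O(M)}$ are constructed in [14], [15]. Hardness within $c^M$ for some $c>1$ is shown in [16]. Such reductions do not directly apply to Problem 1, where a filter can superpose the candidates of a list and can also leave their span. The second freedom is what produces the dependence on $\kappa$.

Our algorithm builds on [12], on an inequality of Anari and Oveis Gharan [17], and on the polynomials of Marcus, Spielman, and Srivastava [18]. Our reduction starts from the 2-to-1 games theorem [19], [20]. Random matrices yield the constant $64/(9\pi^2)$ in related semidefinite relaxations [21], and label cover reductions to continuous matrix problems appear in [22]. Sharp thresholds for a different volume problem, with one common subspace, are given in [23].

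Section II collects the background. Section III presents the update, and Section IV proves the hardness result. Section V treats inputs of unbounded condition and nearly separable inputs, and compares with existing updates. Section VI concludes.

## II. Background

Logarithms are natural, $\mathrm e$ is their base, and $\mathbf e_k$ is a canonical basis vector. Inputs have rational real and imaginary parts. Sums over $k$ run from $1$ to $M$.

### A. The Surrogate Function

The demixing matrix is $W^H$. In AuxIVA, $V_k$ is a weighted covariance matrix of the observations. A common congruence of the $V_k$, or a rescaling of any of them, shifts $\ell$ by a constant after a change of variables. Thus, if the weights lie in $[a,b]$, whitening gives a $(b/a)$-conditioned input.

The function $\ell$ is coercive, and its minimizers satisfy the SeDJoCo equations $W^HV_kw_k=\mathbf e_k$. In particular, $w_k^HV_kw_k=1$. For $\kappa$-conditioned inputs, $\ell^\star\ge M$ and $\ell(\kappa^{-1/2}I)\le M+M\log\kappa$. This gives the bound $\log\kappa$ in (1).

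### B. The Marchenko–Pastur Law

Let $\nu$ have density $\frac1{2\pi}\sqrt{(4-t)/t}$ on $(0,4)$. The means of $t$, $\log t$, and $\sqrt t$ under $\nu$ are $1$, $-1$, and $8/(3\pi)$. Its Stieltjes transform is $\int(x+t)^{-1}d\nu(t)=\frac12(\sqrt{1+4/x}-1)$. For $u>0$ and $x\ge0$, define
$$\Lambda_u(x)=\int\log(x+ut)\,d\nu(t).$$

**Lemma 1.** For $u>0$ and $x,a\ge0$,
$$\Lambda_u(x)=\inf_{\sigma>0}\big[\sigma-1+\log(u+x/\sigma)\big],\tag{2}$$
$$\Lambda_u(a^2)=\max_{w>0}\big[\log w^2-(w-a)^2/u\big],\tag{3}$$
$$\log(x+u/\mathrm e)\le\Lambda_u(x)\le\log(x+u),\qquad\Lambda_1(x)\le2\sqrt x-1.\tag{4}$$

*Proof.* By scaling, take $u=1$. Both sides of (2) and (3) equal $-1$ at the origin. By the envelope theorem, both sides of (2) have the Stieltjes transform as derivative, and both sides of (3) have derivative $\sqrt{a^2+4}-a$. The first two bounds in (4) are Jensen's inequality, since $\log(x+t)$ is convex in $\log t$ and concave in $t$. The last follows from (2) with $\sigma=\sqrt x$. ∎

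The next lemma removes an isotropic part from the $V_k^{-1}$. It is used by both the algorithm and the reduction.

**Lemma 2.** If $V_k^{-1}=uI+T_kT_k^H$, then
$$w^HV_kw=\min_c\big[\|c\|^2+\|w-T_kc\|^2/u\big].\tag{5}$$
Moreover, for every square $Y$,
$$\min_W\big[\|W-Y\|_F^2/u-\log|\det W|^2\big]=-\operatorname{tr}\Lambda_u(YY^H).\tag{6}$$
A minimizer is obtained by replacing each singular value $a$ of $Y$ by $(a+\sqrt{a^2+4u})/2$.

*Proof.* Equation (5) is the least-norm formula for the system $T_kc+\sqrt u\,c'=w$. For fixed singular values of $W$, von Neumann's trace inequality shows that $\|W-Y\|_F$ is smallest when $W$ and $Y$ share singular vectors. Then (6) follows from (3). ∎

### C. Expected Characteristic Polynomials

A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. Let $y_k$ be independent, finitely supported random vectors with $\mathbb E\,y_ky_k^H=X_k$, and let $Y$ have columns $y_k$. We use the following facts from [18].

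- **(F1)** For $u>0$, the polynomial $g(z)=\det(uI+\sum_kz_kX_k)$ is stable with non-negative coefficients, and $\mathbb E\det(uI+YY^H)=\prod_k(1+\partial_{z_k})g\,|_{z=0}$. Applying $1+\partial_{z_k}$ and setting $z_k=0$ preserves stability.
- **(F2)** The roots of $\mathbb E\det(xI-YY^H)$ are real and non-negative. If $\sum_kX_k\preceq aI$ and $\operatorname{tr}X_k\le b$, they are at most $(\sqrt a+\sqrt b)^2$.
- **(F3)** If all convex combinations of two monic polynomials of equal degree are real-rooted, the two have a common interlacing.

The bound in (F2) is stated in [18] for $\sum_kX_k=aI$. The general case follows by adding short deterministic vectors $v$. This cannot decrease the largest root, because $\mathbb E\det(xI-YY^H+\theta vv^H)$ is stable in $(x,\theta)$, so its roots in $x$ are non-increasing in $\theta$.

Put $\phi(x)=-x\log x$. The following bound is of the type proved in [17].

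**Lemma 3.** For $g$ as in (F1) and $\beta\in(0,1)^M$,
$$\log\mathbb E\det(uI+YY^H)\ge\inf_{z>0}\Big[\log g(z)-\sum_k\beta_k\log z_k\Big]+\sum_k\big[\phi(1-\beta_k)-\beta_k\big].$$

*Proof.* Let $h$ be a real-rooted univariate polynomial with non-negative coefficients and $h(0)>0$. Set $\lambda=h'(0)/h(0)$. Then $h(z)\le h(0)\mathrm e^{\lambda z}$ for $z>0$, so $\inf_{z>0}h(z)z^{-\beta}\le h(0)(\mathrm e\lambda/\beta)^\beta$. The weighted AM–GM inequality gives $1+\lambda\ge\mathrm e^{\phi(1-\beta)}(\lambda/\beta)^\beta$. Hence
$$h(0)+h'(0)\ge\mathrm e^{\phi(1-\beta)-\beta}\inf_{z>0}h(z)z^{-\beta}.$$
Apply this to one variable at a time, using (F1). ∎

## III. An Update with a Global Guarantee

Fix a rational $\kappa\ge1$ and set
$$u=\frac1{32\kappa},\qquad A_k=V_k^{-1}-uI,\qquad\text{so that}\quad31uI\preceq A_k\preceq I.$$
Call $X=(X_1,\dots,X_M)$ *feasible* if $X_k\succeq0$ and $\alpha_k:=\operatorname{tr}(A_k^{-1}X_k)\in[30/31,\,1-u]$ for all $k$. Define
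$$f(X)=\inf_{z>0}\Big[\log\det\Big(uI+\sum_kz_kX_k\Big)-\sum_k\alpha_k\log z_k\Big],\qquad F^\star=\max_{X\text{ feasible}}\Big[f(X)-\sum_k\alpha_k\Big].\tag{7}$$
As an infimum of concave functions, $f$ is concave.

**Algorithm 1.**

1. Compute a nearly optimal $X$ in (7).
2. Write $X_k=\sum_ia_{ki}a_{ki}^H$ with at most $M$ non-zero terms. Let the random vector $y_k$ equal $a_{ki}$, rescaled so that $y_k^HA_k^{-1}y_k=\alpha_k$, with probability $a_{ki}^HA_k^{-1}a_{ki}/\alpha_k$.
3. Select one outcome $Y$ by Lemma 6, with $u'=u/\mathrm e$.
4. Return the minimizer $W$ in (6).

**Theorem 1.** For every fixed $\kappa$, Algorithm 1 is deterministic and runs in polynomial time. On every $\kappa$-conditioned input, real or complex, it returns $W$ with
$$\ell(W)\le\ell^\star+\Big(1-\frac1{10\sqrt\kappa}\Big)M.$$

Within AuxIVA, one would keep the better of $W$ and the current iterate, which preserves monotonic descent.

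### A. The Relaxation

**Lemma 4.** $\ell^\star\ge-F^\star$.

*Proof.* By Lemma 2 with $T_k=A_k^{1/2}$, and by (4),
$$-\ell^\star\le\max_Y\Big[\log\det(uI+YY^H)-\sum_ky_k^HA_k^{-1}y_k\Big].$$
Let $Y$ attain the maximum, and put $G_k=(uI+\sum_{m\ne k}y_my_m^H)^{-1}$. The sum in $G_k$ is singular, so $\|G_k\|=1/u$. Thus the largest eigenvalue $\lambda$ of $A_k^{1/2}G_kA_k^{1/2}$ lies in $[31,1/u]$.

The vector $y_k$ maximizes $\log(1+y^HG_ky)-y^HA_k^{-1}y$. Therefore $y_k^HA_k^{-1}y_k=1-1/\lambda$ and $y_k^HG_ky_k=\lambda-1$. It follows that $X_k=y_ky_k^H$ is feasible and that
$$y_k^H(uI+YY^H)^{-1}y_k=1-1/\lambda=\alpha_k.$$
The bracket defining $f$ is convex in $\log z$, and this identity says that its gradient vanishes at $z=\mathbf 1$. Hence $f(X)=\log\det(uI+YY^H)$, which proves the lemma. ∎

### B. The Rounding

The vectors of Step 2, taken independent, satisfy $\mathbb E\,y_ky_k^H=X_k$ and $\|y_k\|\le1$.

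**Lemma 5.** For every feasible $X$,
$$\log\mathbb E\det\Big(\frac u{\mathrm e}I+YY^H\Big)\ge f(X)-\Big(1-\frac{0.107}{\sqrt\kappa}\Big)M.$$

*Proof.* Put $v=u/(2\mathrm e)$ and $\delta_k=1-\alpha_k\le1/31$. Let $s=\sqrt{u/(2+2u)}\le1/8$. We apply Lemma 3 to $g(z)=\det(2vI+\sum_kz_kX_k)$ with $\beta_k=(1-s)\alpha_k$.

For $\lambda\ge0$, the weighted AM–GM inequality gives
$$\log(2v+\lambda)\ge\phi(s)+\phi(1-s)+s\log v+(1-s)\log(v+\lambda).$$
Rescaling $z$ shows that replacing $u$ by $v$ in the determinant of (7) lowers $f$ by exactly $\log(2\mathrm e)\sum_k\delta_k$. The infimum in Lemma 3 is thus at least
$$M\big[\phi(s)+\phi(1-s)+s\log v\big]+(1-s)\Big[f(X)-\log(2\mathrm e)\sum_k\delta_k\Big].$$

Next, $1-\beta_k=s+(1-s)\delta_k<1/(2\mathrm e)$, and $\phi'\ge\log2$ on $(0,1/(2\mathrm e)]$. Hence
$$\phi(1-\beta_k)-\beta_k\ge\phi(s)-(1-s)+(1-s)\delta_k\log(2\mathrm e).$$
When we add these bounds, the terms in $\delta_k$ cancel. Taking $z=\mathbf 1$ and using $\operatorname{tr}X_k\le1$ gives $f(X)\le M\log(1+u)$. The total is therefore at least
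$$f(X)+M\Big[-1+\phi(1-s)+2\phi(s)+s\log\frac{\mathrm ev}{1+u}\Big].$$
Since $\mathrm ev/(1+u)=s^2$, the last two terms cancel. Finally,
$$\phi(1-s)\ge s(1-s)\ge\frac7{8\sqrt{66\kappa}}\ge\frac{0.107}{\sqrt\kappa}.\qquad∎$$

The expectation might be carried by rare outcomes, so plain sampling is not enough. The next lemma is proved in Appendix A.

**Lemma 6.** Fix $u',\epsilon>0$. Given $M$ independent vectors in the unit ball of $\mathbb F^M$, with explicitly listed finite distributions, one can find in deterministic polynomial time an outcome such that
$$\log\det(u'I+YY^H)\ge\log\mathbb E\det(u'I+YY^H)-\epsilon M.$$

### C. Proof of Theorem 1

Let $\epsilon=0.002/\sqrt\kappa$, and carry out Steps 1 and 3 with error $\epsilon M$. By Lemma 2, (4), and Lemmas 4–6,
$$\ell(W)\le\sum_k\alpha_k-\log\det\Big(\frac u{\mathrm e}I+YY^H\Big)\le\ell^\star+\Big(1-\frac{0.107}{\sqrt\kappa}+2\epsilon\Big)M.$$
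This leaves more than $\epsilon M$ for numerical errors. The running time is treated next. ∎

### D. Computational Complexity

Average a maximizer of (7) with the interior point $X_k=\alpha A_k/M$, where $\alpha$ is the midpoint of the allowed interval. At that point $f\ge M\log u$. By concavity, we may thus restrict to $X_k\succeq\mu I$, with $1/\mu=O(M)$, at a cost below $\epsilon M/2$.

On this set, the bracket defining $f$ is at least $\sum_k[\log(u\mu)+u|\log z_k|]$. Its minimizer therefore has $\log z$ polynomially bounded. The ellipsoid method [24] then evaluates $f$ and solves (7) in polynomial time. The remaining steps need only inverse-polynomial accuracy, because the matrices whose determinants we take have eigenvalues between a positive constant and $O(M)$. The degree of the polynomial in Lemma 6 depends on $\kappa$.

## IV. Hardness of Approximation

For $\kappa>1$, let $\omega=1-1/\kappa$ and define
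$$\tau_0(\kappa)=\inf_{\theta\ge0}\Big[\frac\theta\omega-\iint\log\Big(\theta t+\frac{t'}\kappa\Big)\,d\nu(t)\,d\nu(t')\Big]-1.\tag{8}$$

**Theorem 2.** Fix a rational $\kappa>1$ and $\epsilon>0$ with $2\epsilon<\tau_0(\kappa)$. For real symmetric $\kappa$-conditioned inputs, it is NP-hard to distinguish
$$\ell^\star\le(1+\epsilon)M\qquad\text{from}\qquad\ell^\star\ge(1+\tau_0(\kappa)-\epsilon)M.$$
This holds whether $W$ is real or complex. Moreover, $\tau_0(\kappa)$ is at least the left side of (1).

The left side of (1) is positive for $\kappa$ slightly above one, and $\tau$ is non-decreasing. So $\tau(\kappa)>0$ for all $\kappa>1$, unless P = NP.

The idea of the reduction is to attach a generic orthonormal basis to each label of a game. Filters that follow one consistent labeling are orthonormal. Any other choice mixes many bases, and its regularized determinants are then no larger than those of a square Gaussian matrix, up to a small error.

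### A. The Construction

In this section, $u$ and $v$ denote left and right vertices of a bipartite multigraph, and $e$ is an edge with right end $v(e)$. A *2-to-1 game* gives each edge a map $\pi_e:[2R]\to[R]$ with at most two preimages per point. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the game is the largest fraction of satisfied edges.

The 2-to-1 games theorem [19], [20] states that for every $\zeta>0$ there is $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. By Appendix B, we may assume that the graph is $d$-regular with $n$ vertices on each side, where $d$ is a power of four depending only on $\zeta$.

Fix a small rational $\rho>0$ and take $\zeta=\rho^5$. Let $N$ be a large constant, $D=dN$, and $M=nD$. A *slot* is a pair $(e,i)$ with $i\in[N]$. After numbering the edges at $v$, we identify its $D$ slots with $[D]$.

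For each $v$ and $b\in[R]$, choose a real orthogonal $D\times D$ matrix $O_{v,b}$. Write $\mathbb F^M=\bigoplus_v\mathbb F^D$. Let $U$ be the $M\times MR$ matrix whose column $(e,i,b)$ is column $(e,i)$ of $O_{v(e),b}$, placed in block $v(e)$. Then $UU^T=RI$.

Let $(h_{jl})$ be an orthogonal $d\times d$ Hadamard matrix, with rational entries $\pm d^{-1/2}$. The sources are indexed by $k=(u,j,i)$, with $j\in[d]$ and $i\in[N]$. If $e_1,\dots,e_d$ are the edges at $u$, define $B_k\in\mathbb R^{MR\times2R}$ by
$$B_k\mathbf e_a=\sum_{l=1}^dh_{jl}\,\mathbf e_{(e_l,\,i,\,\pi_{e_l}(a))}.$$
The 2-to-1 property gives $\|B_k\|^2\le2$. This is what limits the benefit of superposing labels. Finally, set
$$V_k^{-1}=\kappa^{-1}I+\omega\,UB_k\big(B_k^TU^TUB_k+\rho I\big)^{-1}B_k^TU^T.$$
The input is $\kappa$-conditioned, and it is rational when the $O_{v,b}$ are. By (5) and a change of variables,
$$w^HV_kw=\min_c\Big[\frac{\|UB_kc\|^2+\rho\|c\|^2}\omega+\kappa\|w-UB_kc\|^2\Big].\tag{9}$$

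Call $c=(c_1,\dots,c_M)$ *admissible* if $\|c_k\|^2\le1/\rho$ for all $k$. Write $Z=[B_1c_1\cdots B_Mc_M]$ and $Y=UZ$. The symbol $\mathbb E$ now refers to independent Haar orthogonal $O_{v,b}$, with $c$ fixed. The next lemma, proved in Appendix C, provides deterministic bases.

**Lemma 7.** Fix $d,R,\rho$ and a continuous $\psi:[0,\infty)\to\mathbb R$. For every sufficiently large fixed $N$, one can assign rational $O_{v,b}$ to any $d$-regular game, in polynomial time, so that
$$\big|\operatorname{tr}\psi(YY^H)-\mathbb E\operatorname{tr}\psi(YY^H)\big|\le\rho M$$
for all admissible $c$ simultaneously.

### B. Games of High Value

**Lemma 8.** If the value is at least $1-\rho^5$, then $\ell^\star\le(1+\rho+4\kappa\rho^5)M$.

*Proof.* Let $\lambda$ be an optimal labeling. The $M$ columns $(e,i,\lambda(v(e)))$ of $U$ form an orthonormal basis. So do the real vectors
$$w_k=\sum_lh_{jl}\,U\mathbf e_{(e_l,\,i,\,\lambda(v(e_l)))}.$$
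Put $b_k=UB_k\mathbf e_{\lambda(u)}$. Taking $c=\omega\mathbf e_{\lambda(u)}$ in (9) gives
$$w_k^TV_kw_k\le1+\rho+(\kappa-1)\|w_k-b_k\|^2.$$
By orthogonality of $(h_{jl})$, the sum $\sum_k\|w_k-b_k\|^2$ splits over slots. Satisfied edges contribute zero, and every other slot contributes at most four. The sum is thus at most $4\rho^5M$. Since $|\det W|=1$, the lemma follows. ∎

### C. Games of Low Value

**Lemma 9.** Suppose the value is at most $\rho^5$ and $N$ is large in terms of $\rho,R$. Let $c$ be admissible, and put $\theta=\|Z\|_F^2/M$. Then, for all $x>0$,
$$\log\mathbb E\det(xI+YY^H)\le M\big[\Lambda_{\theta+4\rho}(x)+3\rho\big].$$

*Proof.* We expand the determinant, bound its coefficients, and then use the value of the game.

*1) Expansion.* Let $S,S'$ be sets of column indices of $U$. By the Cauchy–Binet formula,
$$\det(xI+YY^H)=\sum_{|S|=|S'|\le M}x^{M-|S|}\det(U^TU)_{S,S'}\det(ZZ^H)_{S',S}.$$
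Changing the sign of a column of $U$ preserves its law, so the terms with $S\ne S'$ have mean zero. Put $q(S)=\mathbb E\det(U^TU)_{S,S}$.

Let $m_{vb}$ count the elements of $S$ with vertex $v$ and label $b$, and let $m_v=\sum_bm_{vb}$. If some $m_v>D$, then $q(S)=0$. Otherwise, we add the columns at $v$ one label at a time. Appending $r$ columns of a Haar matrix to $m$ independent vectors multiplies their Gram determinant by an $r\times r$ principal minor of a random projector of rank $D-m$. All these minors have the same mean, and their sum is $\binom{D-m}r$. The mean factor is thus $\binom{D-m}r/\binom Dr$. With $(D)_m=D!/(D-m)!$, the product telescopes to
$$q(S)=\prod_v\frac{(D)_{m_v}}{\prod_b(D)_{m_{vb}}}.$$

*2) Coefficients.* For $\sigma>0$ and $0\le m\le D$, we have
$$\frac{(D)_m}{D^m}\le\frac{D!}{D^D}\,\mathrm e^{\sigma D}\sigma^{m-D},\qquad\frac{D^m}{(D)_m}\le\mathrm e^{m^2/D}.$$
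The first bound is $(\sigma D)^{D-m}/(D-m)!\le\mathrm e^{\sigma D}$. The second follows from $-\int_0^p\log(1-y)\,dy\le p^2$ with $p=m/D$.

Define lists $\mathcal L_v=\{b:m_{vb}>\rho D\}$, each of size at most $1/\rho$. Let $\mathcal H=\{(e,i,b):b\in\mathcal L_{v(e)}\}$. Then $\sum_{v,b}m_{vb}^2/D\le\rho M+|S\cap\mathcal H|$, and so
$$q(S)\le(D!/D^D)^n\,\mathrm e^{(\sigma+\rho)M}\,\sigma^{|S|-M}\,\mathrm e^{|S\cap\mathcal H|}.\tag{10}$$

*3) Lists.* Fix any family $\mathcal L$ of lists of size at most $1/\rho$. Call $u$ *exceptional* if some label $a$ satisfies $\pi_e(a)\in\mathcal L_{v(e)}$ for more than $\rho^2d$ edges at $u$. Give each exceptional $u$ such a label, and give each $v$ with a non-empty list a uniform label from it. In expectation, this satisfies at least a fraction $\rho^3$ of the edges at exceptional vertices. So at most a fraction $\rho^2$ of the left vertices are exceptional.

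Consequently, at most $\rho M$ elements of $\mathcal H$ lie on edges at exceptional vertices. Let $\mathcal H'$ be the rest. If $k=(u,j,i)$ and $u$ is exceptional, then $B_kc_k$ vanishes on $\mathcal H'$. Otherwise, the 2-to-1 property gives
$$\|(B_kc_k)_{\mathcal H'}\|^2\le\frac2d\sum_a|(c_k)_a|^2\,\#\{e\ni u:\pi_e(a)\in\mathcal L_{v(e)}\}\le2\rho^2\|c_k\|^2\le2\rho.$$
Let $\Delta_{\mathcal L}$ be the diagonal matrix equal to $\mathrm e$ on $\mathcal H'$ and to $1$ elsewhere. Then $\operatorname{tr}(Z^H\Delta_{\mathcal L}Z)\le(\theta+4\rho)M$.

*4) Summation.* Insert $|S\cap\mathcal H|\le\rho M+|S\cap\mathcal H'|$ in (10). All terms are non-negative, so we may sum over all $S$ for each family of lists. By Cauchy–Binet,
$$\mathbb E\det(xI+YY^H)\le(D!/D^D)^n\,\mathrm e^{(\sigma+2\rho)M}\sum_{\mathcal L}\det\Big(\frac x\sigma I_M+Z^H\Delta_{\mathcal L}Z\Big).$$
There are at most $2^{Rn}$ families. By AM–GM, each determinant is at most $(x/\sigma+\theta+4\rho)^M$. For large $N$, Stirling's formula gives $2^RD!/D^D\le\mathrm e^{-(1-\rho)D}$. Hence
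$$\frac1M\log\mathbb E\det(xI+YY^H)\le\sigma-1+\log\Big(\theta+4\rho+\frac x\sigma\Big)+3\rho.$$
Minimizing over $\sigma$ and using (2) finishes the proof. ∎

### D. Proof of Theorem 2

Choose the bases by Lemma 7 with $\psi(x)=x/\omega-\Lambda_{1/\kappa}(x)$. All of $\rho,R,d,N$ are constants, so the reduction takes polynomial time. Lemma 8 handles games of high value.

Suppose the value is at most $\rho^5$. Let $W$ minimize $\ell$ over $\mathbb C$, and let $c_k$ attain the minimum in (9) for $w_k$. Since $w_k^HV_kw_k=1$, the tuple $c$ is admissible. By (9), (6), and Lemma 7,
$$\ell^\star\ge\operatorname{tr}\psi(YY^H)\ge\mathbb E\operatorname{tr}\psi(YY^H)-\rho M.$$
Since $\mathbb E\,U^TU=I$, we have $\mathbb E\operatorname{tr}YY^H=\theta M$. Apply Jensen's inequality and Lemma 9 with $x=t'/\kappa$, and integrate over $t'$. This gives
$$\frac{\ell^\star}M\ge\frac\theta\omega-\iint\log\Big((\theta+4\rho)t+\frac{t'}\kappa\Big)d\nu\,d\nu-4\rho\ \ge\ 1+\tau_0(\kappa)-\frac{4\rho}\omega-4\rho.$$
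Taking $\rho$ small proves the hardness claim.

It remains to bound $\tau_0$. Let $J$ be the double integral in (8); by continuity we may assume $\theta>0$. Jensen's inequality in $t'$, and (2) with $\sigma=\kappa^{-1/2}$, give
$$J\le\kappa^{-1/2}-1+\log(\theta+\kappa^{-1/2})\le\theta-2+2\kappa^{-1/2}.$$
As $\omega<1$, we get $\tau_0\ge1-2/\sqrt\kappa$. The last bound in (4) gives
$$J\le-\log\kappa-1+\frac{16}{3\pi}\sqrt{\kappa\theta}.$$
Minimizing over $\theta$ in (8) yields $\tau_0\ge\log\kappa-64(\kappa-1)/(9\pi^2)$. ∎

## V. Unrestricted and Nearly Separable Inputs

### A. Inputs of Unbounded Condition

Without regularization, the relaxation becomes
$$C^\star=\max_{X_k\succeq0,\ \operatorname{tr}V_kX_k=1}\log\operatorname{cap}(X),\qquad\operatorname{cap}(X)=\inf_{z>0}\frac{\det(\sum_kz_kX_k)}{\prod_kz_k}.\tag{11}$$
This is the concave program of [12], carried over to ellipsoids. It is solvable in polynomial time as in Section III-D. Indeed, if $X_k\succeq\mu I$ and we normalize $\max_kz_k=1$, the ratio is at least $\mu^M/\min_kz_k$, which bounds $\log z$.

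**Theorem 3.** For arbitrary positive definite inputs, real or complex, $\ell^\star$ can be estimated within $M$ in deterministic polynomial time. For every fixed $\epsilon>0$, computing an interval of length $(1-\epsilon)M$ that contains $\ell^\star$ is NP-hard. Here the first estimate is likewise an interval, of length $M$. For real inputs, a randomized polynomial-time algorithm returns $W$ with $\ell(W)\le\ell^\star+M$, with probability at least $3/4$.

*Proof.* The hardness follows from Theorem 2 with $\kappa$ large. The algorithmic part combines known results.

Taking $X_k=w_kw_k^H$ at a minimizer gives $\ell^\star\ge M-C^\star$. Conversely, decompose an optimal $X$ as in Step 2 of Algorithm 1, into independent $w_k$ with $w_k^HV_kw_k=1$ and $\mathbb E\,w_kw_k^H=X_k$. Then $\mathbb E|\det W|^2$ is the mixed discriminant $\partial_{z_1}\cdots\partial_{z_M}\det(\sum_kz_kX_k)$. Gurvits' inequality [13] bounds it below by $(M!/M^M)\operatorname{cap}(X)$. Since $\log(M^M/M!)\le M-1$,
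$$M-C^\star\le\ell^\star\le M-C^\star+(M-1).$$

Chen and Liu [25, Cor. C.13] give a fully polynomial randomized approximation scheme for mixed discriminants of rational positive semidefinite matrices. Every conditional expectation of $|\det W|^2$ is such a mixed discriminant. Estimate them with relative error $1/(10M)$, and fix the columns one at a time, always taking the largest estimate. The total loss in the logarithm is below $1/2$, which leaves room for solving (11) approximately. ∎

### B. Nearly Jointly Diagonalizable Inputs

An exact separation model leads to inputs $V_k=A\operatorname{diag}(d_{k1},\dots,d_{kM})A^H$ with $A$ invertible. Near such inputs, the relaxation has no gap.

**Theorem 4.** Suppose that a unique permutation $\pi$ minimizes $\prod_kd_{k\pi(k)}$. Then, for every input in some neighborhood of $(V_k)$, the minimizer $W$ of $\ell$ is unique up to the phases of its columns. The program (11) has the unique maximizer $X_k=w_kw_k^H$, and $\ell^\star=M-C^\star$.

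*Proof.* We first give a certificate. Let $W$ solve the SeDJoCo equations and put $\tilde V_k=W^HV_kW$. Suppose that $P=\operatorname{diag}(p)\succ0$ and $\gamma>0$ satisfy
$$\tilde V_k-P/p_k\succeq\gamma(I-\mathbf e_k\mathbf e_k^T)\quad\text{for all }k.\tag{12}$$
For $X$ feasible in (11), put $\tilde X_k=W^{-1}X_kW^{-H}$. Taking $z_k=1/p_k$ and using $\log\lambda\le\lambda-1$ on the eigenvalues,
$$\log\frac{\operatorname{cap}(X)}{|\det W|^2}\le\log\det\Big(P\sum_k\frac{\tilde X_k}{p_k}\Big)\le\sum_k\frac{\operatorname{tr}P\tilde X_k}{p_k}-M\le-\gamma\sum_k\operatorname{tr}\big[(I-\mathbf e_k\mathbf e_k^T)\tilde X_k\big].$$
So (12) implies all the conclusions.

At the jointly diagonalizable input, relabel and rescale so that $\pi$ is the identity and $d_{kk}=1$, and take $W=A^{-H}$. Every non-trivial directed cycle has positive weight for the arc weights $\log d_{km}$. This stays true after subtracting a small constant from each arc. Shortest-path potentials then give $p$ with $d_{km}>p_m/p_k$ for $m\ne k$, which is (12).

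By coercivity, minimizers for nearby inputs are close to this $W$, up to phases. They solve the SeDJoCo equations, so row and column $k$ of $\tilde V_k-P/p_k$ vanish exactly. The remaining block stays positive definite by continuity. Thus (12) persists. ∎

### C. Comparison with Existing Updates

**Proposition 1.** Let $M\ge3$ and $1\le a<\sqrt\kappa$. There is a diagonal $\kappa$-conditioned input on which IP, IP2, ISS, and IPA all have a fixed point $W$, up to phases, with $\ell(W)=\ell^\star+M\log a$.

*Proof.* Let $V_k$ have diagonal entry $a$ in position $k$, entry $1$ in position $k+1$ modulo $M$, and entry $\kappa$ elsewhere. A cyclic permutation matrix attains $\ell^\star=M$, while $W=a^{-1/2}I$ has cost $M+M\log a$. The diagonal entries $\tilde d_{km}$ of $W^HV_kW$ satisfy $\tilde d_{km}\tilde d_{mk}\ge\kappa/a^2>1$ for $m\ne k$.

By [8, Thm. 1], the IPA step for source $k$ minimizes
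$$\sum_{m\ne k}\tilde d_{mk}|q_m|^2-\log\Big(1+\sum_{m\ne k}\frac{|q_m|^2}{\tilde d_{km}}\Big).$$
This is positive for $q\ne0$, so IPA does not move. IP and ISS optimize over subsets of the IPA updates. For IP2 on a pair $\{k,m\}$, components outside these two coordinates only add cost. The remaining $2\times2$ problem is minimized at the current point, by Theorem 4. ∎

## VI. Conclusion

We showed that the worst-case error of the best polynomial-time update of the AuxIVA surrogate is $1-\Theta(\kappa^{-1/2})$ nats per source for large $\kappa$, assuming P ≠ NP. It stays below one, whereas the worst-case error of the existing updates grows like $\log\kappa$. Near a separation model with a unique optimal assignment, a convex program finds the global minimizer.

Several limits should be kept in mind. The results concern the surrogate and not the full IVA likelihood. Algorithm 1 is a theoretical construction, and we report no experiments. For complex inputs of unbounded condition, we claim only the estimate of the minimum value, since we use [25] only for real matrices. The constants in (1) also do not match. It is natural to ask whether $\tau(\kappa)=\tau_0(\kappa)$ for every $\kappa$.

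## Appendix A: Proof of Lemma 6

We use conditional expectations, estimated from a few leading coefficients of a real-rooted polynomial. This device is adapted from Barvinok's interpolation method [26] and from [27].

First we bound the covariance. Let $L$ be a large constant, and let $\Pi$ project onto the eigenvectors of $\sum_kX_k$ with eigenvalue above $L$. Its rank $r$ is at most $M/L$. Put $Y'=(I-\Pi)Y$. For every outcome,
$$1\le\frac{\det(u'I+YY^H)}{\det(u'I+Y'Y'^H)}\le\Big(1+\frac M{ru'}\Big)^r\le\Big(1+\frac L{u'}\Big)^{M/L},$$
where the middle term is $1$ if $r=0$. The left bound holds because $Y'^HY'\preceq Y^HY$. The middle one follows from Fischer's inequality and AM–GM. For large $L$, replacing $Y$ by $Y'$ thus costs at most $\epsilon M/2$. We may assume $\sum_kX_k\preceq LI$.

Suppose $y_1,\dots,y_{j-1}$ have been fixed, and put $Q=u'I+\sum_{k<j}y_ky_k^H$. For $0\prec G\preceq I/u'$, let $\lambda_i(G)$ be the ordered roots of
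$$p_G(x)=\mathbb E\det\Big(xI-G\sum_{k>j}y_ky_k^H\Big).$$
By (F2), applied to the vectors $G^{1/2}y_k$, they lie in $[0,L']$ with $L'=(\sqrt L+1)^2/u'$. For a candidate $y_j=a$, put $G_a=(Q+aa^H)^{-1}$. The logarithm of the conditional expectation is
$$\log\det(Q+aa^H)+\sum_i\log(1+\lambda_i(G_a)).\tag{13}$$

Since $G_a-G_0$ has rank at most one, $p_G$ is affine along the segment from $G_0$ to $G_a$. By (F2) and (F3), $p_{G_0}$ and $p_{G_a}$ have a common interlacing. So the intervals between $\lambda_i(G_0)$ and $\lambda_i(G_a)$ have disjoint interiors.

Choose a fixed polynomial $q$ with $|q'(x)-1/(1+x)|\le\epsilon/(4L')$ on $[0,L']$. Replacing $\log(1+x)$ by $q(x)$ changes (13) by a quantity independent of $a$, plus an error of at most $\epsilon/4$.

By Newton's identities, $\sum_iq(\lambda_i(G_a))$ is determined by the top $\deg q$ non-leading coefficients of $p_{G_a}$. Each is a sum of expected Gram determinants of at most $\deg q$ vectors, and can be computed by enumeration in polynomial time. We select the candidate with the largest estimate. Some candidate does not decrease the conditional expectation, so each of the $M$ steps loses at most $\epsilon/2$. ∎

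## Appendix B: Regular Games

This is a standard expander construction. Edge weights, if present, are rounded to multiplicities, which changes the value by at most $\zeta$. Let $E$ be the edge multiset.

On the set of edges at each vertex, place a $d_0$-regular expander whose non-trivial normalized eigenvalues are at most $\zeta$ in modulus. Here $d_0$ is a power of two depending only on $\zeta$. Such graphs exist on any number of vertices: add loops to the expanders of [28, Lemma 2.1] and take a power.

The new game has a copy of $E$ on each side. For each old edge $e=(u,v)$, join each neighbor of $e$ in the expander at $u$ to each neighbor of $e$ in the expander at $v$, using the map $\pi_e$. The new graph is $d_0^2$-regular. Copying labels shows that the value does not decrease.

Conversely, take a labeling of the new game. Let $p_e$ be the distribution of labels on the neighbors of $e$ at $u$, and $p_u$ the distribution on all edges at $u$. Define $q_e,q_v$ likewise. Expansion bounds the averages over $e$ of $\|p_e-p_u\|^2$ and of $\|q_e-q_v\|^2$ by $\zeta^2$.

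The satisfied fraction is the average of $\langle\pi_ep_e,q_e\rangle$, and $\pi_e$ has norm at most $\sqrt2$ as a linear map. This average is therefore within $2\sqrt2\,\zeta$ of the average of $\langle\pi_ep_u,q_v\rangle$. The latter is the expected score of a random labeling of the old game. Starting with a smaller $\zeta$ gives the claim. ∎

## Appendix C: Proof of Lemma 7

Below, $K$ denotes constants independent of $N$ and of the game.

Columns of $Z$ with different $(u,i)$ have disjoint supports, so $\|Z\|^2\le2d/\rho$. The spectrum of $YY^H$ thus lies in $[0,2dR/\rho]$. Approximate $\psi$ on this interval within $\rho/4$ by a polynomial $p$ of degree $r$. Write $\operatorname{tr}p(YY^H)=\sum_v\varphi_v$, where $\varphi_v$ is the trace of diagonal block $v$. It suffices to ensure $|\varphi_v-\mathbb E\varphi_v|\le\rho D/2$ for all $v$ and all admissible $c$.

Block $(v,v')$ of $YY^H$ vanishes unless $v$ and $v'$ have a common neighbor. So $\varphi_v$ depends only on the data within distance $2r+1$ of $v$. Greedily color the right vertices with at most $K$ colors, so that vertices within distance $4r+2$ receive different colors.

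Take a *library* $\mathcal O$ consisting of one orthogonal matrix for each color and each $b\in[R]$. Let $O_{v,b}$ be the entry for the color of $v$. If the library is Haar distributed, the matrices in each neighborhood are independent. Each $\varphi_v$ then has the same mean as under fully independent bases.

Up to isomorphism, there are at most $K$ neighborhoods, counting colors, edge numberings, and maps $\pi_e$. Each defines a function $\varphi(\mathcal O,c)$, in which $c$ has at most $KD$ bounded real parameters. All matrices involved have operator norm at most $K$. Hence
$$|\varphi(\mathcal O,c)-\varphi(\mathcal O',c)|\le K\sqrt D\,\|\mathcal O-\mathcal O'\|_F,\qquad|\varphi(\mathcal O,c)-\varphi(\mathcal O,c')|\le KD\max_k\|c_k-c_k'\|.$$

Condition on the determinants of the library matrices. On a product of cosets of $SO(D)$, a function that is $L$-Lipschitz in Frobenius norm deviates from its mean by $t$ with probability at most $2\exp(-(D-2)t^2/(24L^2))$ [29, Thm. 5.17]. Changing a determinant flips one column, so the conditional means are within $K\sqrt D$ of the overall mean. For fixed $c$ and large $D$, we obtain
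$$\Pr\big(|\varphi-\mathbb E\varphi|>\rho D/8\big)\le2\mathrm e^{-D^2/K}.$$

By the second Lipschitz bound, a net of $\mathrm e^{KD}$ admissible points determines both $\varphi$ and $\mathbb E\varphi$ within $\rho D/8$. For large $N$, a union bound over the net and the neighborhoods gives one library with error at most $3\rho D/8$ everywhere. Rational orthogonal matrices are dense in the orthogonal group, so a rational library achieves $\rho D/2$. This library is a finite object that does not depend on the game, and we build it into the reduction. ∎
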